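\documentclass[a4paper,11pt]{amsart}

\usepackage[left=2.7cm, right=2.7cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\RS}{\mathit{RS}}
\newcommand{\IRS}{\mathit{IRS}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{The size of the smallest completion of multigranular rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the size of the smallest lattice containing the multigranular rough sets on a finite
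universe. If there are $N$ rough sets, optimistic or pessimistic, this lattice has at most
$N^{\log_2 3}$ elements. The exponent is best possible for the pessimistic rough sets of three
equivalences, and for optimistic rough sets if the number of equivalences is not restricted.
For two equivalences, $N^{3/2}$ is an upper bound. We also prove that the smallest completion of the
optimistic rough sets of two equivalences on $n$ objects has at most $117^{n/6}$ elements, and we
determine when equality holds.
\end{abstract}

\keywords{Equivalence relation, multigranular approximation, rough set, tolerance relation,
Dedekind--MacNeille completion, union-closed family, extremal problem}

\maketitle

\section{Introduction and preliminaries} \label{Sec:Intro}

In the theory of Z.~Pawlak \cite{Pawl82}, a set of objects is known only through two approximations,
which are computed from a relation on the universe $U$. Throughout this work, $U$ is finite and
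nonempty, and $X^c$ stands for $U \setminus X$.

Let $T$ be a \emph{tolerance} on $U$, that is, a reflexive and symmetric relation, and let
$T(x) = \{y \in U \mid x \, T \, y\}$. The \emph{lower} and \emph{upper approximations} of
$X \subseteq U$ are
\[
X_T = \{x \in U \mid T(x) \subseteq X\} \qquad \text{and} \qquad X^T = \big((X^c)_T\big)^c .
\]
The pairs $(X_T,X^T)$ are the \emph{rough sets} of $T$. With coordinatewise inclusion they form an
ordered set $\RS(T)$. If $T$ is an equivalence, then $\RS(T)$ is a lattice by a theorem of
J.~Pomyka{\l}a and J.~A.~Pomyka{\l}a \cite{PomPom88}. For other tolerances this may fail; see
\cite{JarRad14}.

Several equivalences $E_1,\ldots,E_k$ on $U$ can be combined in two ways \cite{Qian2010,She2012}.
The \emph{optimistic} rough sets form the coordinatewise ordered set
\[
\RS(E_1 + \cdots + E_k) =
\big\{ (X_{E_1} \cup \cdots \cup X_{E_k},\ X^{E_1} \cap \cdots \cap X^{E_k}) \mid X \subseteq U \big\},
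\]
and the \emph{pessimistic} rough sets are the rough sets of the tolerance $E_1 \cup \cdots \cup E_k$.

We write $\DM(S)$ for the Dedekind--MacNeille completion of a finite ordered set $S$. It can be
order-embedded in every finite lattice in which $S$ can be order-embedded. Thus $|\DM(S)|$ is the
least size of a lattice containing $S$. A finite lattice $L \supseteq S$ is isomorphic to $\DM(S)$ if
$S$ is \emph{join-dense} and \emph{meet-dense} in it, meaning that each element of $L$ is a join of
elements of $S$ and a meet of elements of $S$; see \cite{DaPr02}.

J.~J{\"a}rvinen and S.~Radeleczki \cite{JarRad20} studied the case of two equivalences $P$ and $Q$.
They showed that $\RS(P+Q)$ need not be a lattice, and gave a condition on singleton classes under
which it is one. They also identified $\DM(\RS(P+Q))$ with an explicit lattice $\IRS(P+Q)$ of pairs of
sets. The completion was described for tolerances in \cite{JarRad14}, and for arbitrary binary
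relations by D.~Umadevi \cite{Uma15}. Later work includes the study of multigranular rough set
lattices by D.~G{\'e}g{\'e}ny, L.~Kov{\'a}cs and S.~Radeleczki \cite{GKR22}, and the structure theory
of the completion for reflexive relations in \cite{JarRad24}.

The elements added by the completion are not the approximations of any set, so it is natural to ask how
many of them there can be. Suppose that there are $N$ rough sets. The completion is a subdirect product
of the lattices of lower and upper approximations \cite{JarRad20,JarRad24}, and hence it has at most
$N^2$ elements. We know of no better estimate in the literature on rough sets. One can be obtained from
a theorem of D.~Kane and T.~Tao \cite{KaneTao17}: in a family of $m$ sets, at most $m^{1.7259\ldots}$
ordered pairs of disjoint members have their union in the family, and this exponent is optimal.
Together with Proposition~\ref{Prop:Completion} below, their theorem gives the bound
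$N^{1.7259\ldots}$.

In this work we show that the correct exponent is
\[ \gamma = \log_2 3 = 1.5849\ldots \]
The upper bound $N^\gamma$ is proved in Section~\ref{Sec:Upper} for any number of equivalences and for
both kinds of rough sets. In Section~\ref{Sec:Lower} we attain it up to a constant factor with the
pessimistic rough sets of three equivalences, and up to a factor $1 - o(1)$ with the optimistic rough
sets of a growing number of equivalences. We also observe that $\IRS(P+Q)$ can have more than
$N^{1.157}$ elements for arbitrarily large $N$. Section~\ref{Sec:Two} shows that two equivalences do
not reach the exponent $\gamma$: we obtain the bounds $N^{1.43}$ in the optimistic case and $N^{3/2}$ in
the pessimistic case. In Section~\ref{Sec:Largest} we prove that $|\IRS(P+Q)| \leq 117^{|U|/6}$ and find
all cases of equality. The questions that remain open are collected in the concluding remarks.

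\section{An upper bound for the completion} \label{Sec:Upper}

We treat the two kinds of rough sets together. Let $\cC$ be a \emph{covering} of $U$, that is, a family
of nonempty sets whose union is $U$. For $X \subseteq U$, let $X^\circ$ be the union of the members of
$\cC$ included in $X$. We denote by $\cO(\cC)$ the family of all unions of members of $\cC$, including
$\emptyset$, and we set $\Sigma = \{x \in U \mid \{x\} \in \cC\}$. Let us write
$r(X) = (X^\circ, (X^c)^\circ)$ and define
\begin{align*}
R(\cC) &= \{ r(X) \mid X \subseteq U \}, \\
D(\cC) &= \{ (A,B) \in \cO(\cC) \times \cO(\cC) \mid A \cap B = \emptyset \text{ and }
\Sigma \subseteq A \cup B \}.
\end{align*}
Then $R(\cC) \subseteq D(\cC)$. We order these sets by
\[ (A,B) \leq (A',B') \iff A \subseteq A' \text{ \ and \ } B \supseteq B' . \]

The \emph{optimistic covering} of $E_1,\ldots,E_k$ consists of the classes of all these equivalences.
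For this covering, the optimistic rough set of $X$ is $(X^\circ, ((X^c)^\circ)^c)$, and so
$R(\cC) \cong \RS(E_1 + \cdots + E_k)$.

For a tolerance $T$, we take $\cC = \{T(x) \mid x \in U\}$. Now $X^\circ = \bigcup \{T(x) \mid x \in X_T\}$
and $X_T = (X^\circ)_T$. Hence $X_T \subseteq Y_T$ is equivalent to $X^\circ \subseteq Y^\circ$, and
applying this also to the complements we get $R(\cC) \cong \RS(T)$. If $T = E_1 \cup \cdots \cup E_k$, we
call $\cC$ the \emph{pessimistic covering}.

The following proposition is a common form of the descriptions in \cite{JarRad14,JarRad20,Uma15}. We
include its short proof. For the optimistic covering of $P$ and $Q$, the lattice $\IRS(P+Q)$ of
\cite{JarRad20} is $\{(A,B^c) \mid (A,B) \in D(\cC)\}$.

\begin{proposition} \label{Prop:Completion}
For any covering $\cC$ of $U$, $D(\cC) \cong \DM(R(\cC))$.
\end{proposition}

\begin{proof}
Let $\{(A_i,B_i) \mid i \in I\} \subseteq D(\cC)$. An element of $\Sigma$ which is in no $A_i$ is in every
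$B_i$, and thus in $(\bigcap_i B_i)^\circ$. Therefore $(\bigcup_i A_i, (\bigcap_i B_i)^\circ)$ belongs to
$D(\cC)$, and it is clearly the join of the given pairs. So $D(\cC)$ is a lattice.

Let $(A,B) \in D(\cC)$. If $y \notin A \cup B$, then $y \notin \Sigma$ and $\{y\}^\circ = \emptyset$. Hence
$r(A)$ and all $r(\{y\})$ with $y \notin A \cup B$ are below $(A,B)$. The first component of their join is
$A$. Its second component is disjoint from $A$ and contains no such $y$, so it is included in $B$. Thus
the join is $(A,B)$, and $R(\cC)$ is join-dense. It is also meet-dense, because $(A,B) \mapsto (B,A)$ is
an order-reversing involution of $D(\cC)$ which takes $r(X)$ to $r(X^c)$.
\end{proof}

We thus have to count disjoint pairs in a family closed under unions. For a set $\cD$ of pairs of sets,
let
\[ M(\cD) = \{ A \cup B' \mid (A,B) \in \cD \text{ and } (A',B') \in \cD \}. \]
The proof of the next lemma follows the pattern of the usual inductive proof of the
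Marica--Sch{\"o}nheim inequality \cite{MarSch69}, according to which $m$ sets have at least $m$
differences.

\begin{lemma} \label{Lem:Disjoint}
If $\cD$ is a set of ordered pairs of disjoint subsets of a finite set $V$, then
$|\cD| \leq |M(\cD)|^\gamma$.
\end{lemma}

\begin{proof}
We use induction on $|V|$. If $V = \emptyset$, then $|\cD| = |M(\cD)| \leq 1$. Otherwise, fix $x \in V$. A
pair $(A,B)$ of disjoint subsets of $V \setminus \{x\}$ has three \emph{extensions}, namely
\[ (A,B), \qquad (A \cup \{x\},B), \qquad (A,B \cup \{x\}). \]
Let $\cD_0$ be the set of pairs having an extension in $\cD$. Let $\cD_1$ consist of the pairs $(A,B)$
for which $(A \cup \{x\},B)$ and some other extension are in $\cD$. Let $\cD_2$ consist of those for
which $(A,B \cup \{x\})$ and some other extension are in $\cD$. A pair with $j$ extensions in $\cD$
belongs to at least $j$ of these three sets. Hence
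\[ |\cD| \leq |\cD_0| + |\cD_1| + |\cD_2| . \]

Let $u$ be the number of sets $W \subseteq V \setminus \{x\}$ such that at least one of $W$ and
$W \cup \{x\}$ is in $M(\cD)$, and let $v$ be the number of those for which both are. Then $v \leq u$,
$u + v = |M(\cD)|$ and $|M(\cD_0)| \leq u$.

Suppose that $(A,B)$ and $(A',B')$ are in $\cD_1$. Both $A \cup \{x\}$ and $A$ occur as first components
of members of $\cD$, and $B'$ is the second component of $(A' \cup \{x\},B') \in \cD$. So both
$A \cup B'$ and $A \cup B' \cup \{x\}$ are in $M(\cD)$. This gives $|M(\cD_1)| \leq v$, and by symmetry
$|M(\cD_2)| \leq v$. The induction hypothesis now yields $|\cD| \leq u^\gamma + 2v^\gamma$.

Finally, $(u+v)^\gamma - u^\gamma$ is a nondecreasing function of $u$, and its value at $u = v$ is
$(2^\gamma - 1)v^\gamma = 2v^\gamma$. Therefore $u^\gamma + 2v^\gamma \leq (u+v)^\gamma$.
\end{proof}

\begin{theorem} \label{Thm:Upper}
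Let $\RS$ be the ordered set of optimistic or of pessimistic rough sets of any number of equivalences on
a finite set. Then
\[ |\DM(\RS)| \leq |\RS|^{\log_2 3}. \]
\end{theorem}

\begin{proof}
Let $\cC$ be the corresponding covering. Since $\cO(\cC)$ is closed under unions, we have
$M(D(\cC)) \subseteq \cO(\cC)$. Every $A \in \cO(\cC)$ is the first component of $r(A)$, so that
\begin{equation} \label{Eq:OpenRough}
|\cO(\cC)| \leq |R(\cC)| .
\end{equation}
By Lemma~\ref{Lem:Disjoint}, $|D(\cC)| \leq |\cO(\cC)|^\gamma \leq |R(\cC)|^\gamma$, and the claim follows
from Proposition~\ref{Prop:Completion}.
\end{proof}

\begin{remark}
The proof works for every covering, and the isomorphism $R(\cC) \cong \RS(T)$ did not use the symmetry
of $T$. So the same bound holds for the rough sets of any reflexive relation on a finite set.
\end{remark}

\section{Multigranular rough sets with large completions} \label{Sec:Lower}

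A single equivalence with $n$ classes, none of them a singleton, has $2^n$ lower approximations and
$3^n$ disjoint pairs of them. This shows that Lemma~\ref{Lem:Disjoint} is sharp. It says nothing about
Theorem~\ref{Thm:Upper}, because all these pairs are rough sets. We need examples in which only about
$2^n$ of them are.

\begin{theorem} \label{Thm:Three}
For every $n \geq 1$, there are equivalences $E_1,E_2,E_3$ on a set of $3n$ elements such that
$\RS = \RS(E_1 \cup E_2 \cup E_3)$ satisfies
\[ 2^n \leq |\RS| \leq 27 \cdot 2^n \qquad \text{and} \qquad |\DM(\RS)| \geq 3^n . \]
In particular, $|\DM(\RS)| \geq \frac{1}{200} |\RS|^{\log_2 3}$.
\end{theorem}

\begin{proof}
Let $U$ be the disjoint union of the three \emph{rows}
\[ U_1 = \{a_1,\ldots,a_n\}, \qquad U_2 = \{b_1,\ldots,b_n\}, \qquad U_3 = \{c_1,\ldots,c_n\}. \]
The classes of $E_1$ are the rows. The classes of $E_2$ are the sets $\{a_i,b_i\}$ and $\{c_i\}$, and
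those of $E_3$ are the sets $\{a_i\}$ and $\{b_i,c_i\}$. For $T = E_1 \cup E_2 \cup E_3$, the pessimistic
covering $\cC$ consists of
\[ T(a_i) = U_1 \cup \{b_i\}, \qquad T(b_i) = U_2 \cup \{a_i,c_i\}, \qquad T(c_i) = U_3 \cup \{b_i\}. \]
Thus $\Sigma = \emptyset$. For disjoint $I,J \subseteq \{1,\ldots,n\}$, the pair
\[ \Big( \bigcup_{i \in I} T(a_i),\ \bigcup_{j \in J} T(c_j) \Big) \]
belongs to $D(\cC)$, and its traces on $U_2$ determine $I$ and $J$. Hence $|D(\cC)| \geq 3^n$, and
$|\RS| \geq 2^n$ by Theorem~\ref{Thm:Upper}.

The pair $r(X)$ depends only on which members of $\cC$ are included in $X$ and which in $X^c$. Each row
is included in $X$, is included in $X^c$, or meets both. Let us fix one of these $27$ patterns.
\begin{enumerate}[(i)]
\item If $U_2$ meets both $X$ and $X^c$, then so does every $T(b_i)$. The positions of the sets $T(a_i)$
and $T(c_i)$ are determined by the pattern and $X \cap U_2$.
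\item If $U_2 \subseteq X$, then the pattern determines the positions of all $T(a_i)$ and $T(c_i)$, and
no $T(b_i)$ is included in $X^c$. So $r(X)$ is determined by $\{i \mid a_i,c_i \in X\}$.
\item If $U_2 \subseteq X^c$, then $r(X)$ is determined in the same way by $\{i \mid a_i,c_i \in X^c\}$.
\end{enumerate}
Each pattern therefore gives at most $2^n$ rough sets. The last claim follows from $27^\gamma < 200$.
\end{proof}

In the optimistic case we use many equivalences. The resulting examples show that the bound of
Theorem~\ref{Thm:Upper} cannot even be multiplied by a constant smaller than $1$.

\begin{proposition} \label{Prop:Many}
Let $n = 2^d$, where $d \geq 1$. There are $n-1$ equivalences on a set of $n$ elements whose ordered set
$\RS$ of optimistic rough sets satisfies $|\RS| \geq 2^n - n$ and
\[ |\DM(\RS)| \geq \big( 1 - n (2/3)^n \big) \, |\RS|^{\log_2 3} . \]
\end{proposition}

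\begin{proof}
Let $U$ be the group $(\mathbb{Z}/2\mathbb{Z})^d$. For each $g \neq 0$, take the equivalence with the
classes $\{x,x+g\}$. The optimistic covering $\cC$ consists of all two-element subsets of $U$. So
$\Sigma = \emptyset$, and $\cO(\cC)$ contains every subset of $U$ except the singletons. By
\eqref{Eq:OpenRough}, $2^n - n \leq |\RS| \leq 2^n$. Of the $3^n$ pairs of disjoint subsets of $U$, at
most $n 2^n$ have a singleton component. Thus $|D(\cC)| \geq 3^n - n2^n$, while $|\RS|^\gamma \leq 3^n$.
\end{proof}

If $U$ is divided into parts so that every member of $\cC$ lies in one part, then $R(\cC)$ and $D(\cC)$
are the direct products of the corresponding ordered sets of the parts. In this way a small example
produces arbitrarily large ones.

\begin{example} \label{Exa:Square}
Consider the equivalences on $U = \{a,b,c,d\}$ given by
\[ U/P = \{\{a,b\},\{c,d\}\} \qquad \text{and} \qquad U/Q = \{\{a,d\},\{b,c\}\}. \]
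They are used for another purpose in \cite[Section~2]{JarRad20}. For the optimistic covering,
$\cO(\cC)$ has ten members: $\emptyset$, $U$, the four classes and the four three-element sets. There are
$19$ disjoint pairs with an empty component and $4$ others, so $|\IRS(P+Q)| = 23$. The sets $\{a,c\}$ and
$\{b,d\}$ both give $r(X) = (\emptyset,\emptyset)$. For every other $X$, the pair $r(X)$ is $(X,X^c)$,
$(X,\emptyset)$ or $(\emptyset,X^c)$, according as $|X|$ is even, $3$ or $1$. Hence $|\RS(P+Q)| = 15$.

Taking $t$ disjoint copies, we obtain two equivalences with $N = 15^t$ optimistic rough sets. Every
lattice containing these rough sets has at least $23^t > N^{1.157}$ elements.
\end{example}

\section{Completions determined by two equivalences} \label{Sec:Two}

In this section, $P$ and $Q$ are equivalences on $U$, and $\cC$ is their optimistic or pessimistic
covering. We show that each element of $D(\cC)$ becomes a rough set after a small change, and then we
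estimate how many elements can lead to the same rough set.

Let $G$ be the bipartite multigraph which has the $P$-classes on one side and the $Q$-classes on the
other, and in which each $x \in U$ is an edge joining $P(x)$ and $Q(x)$. A set that is a class of both
equivalences gives two vertices. As a subset of $U$, a vertex is the set of edges incident with it, and
its degree is its cardinality. Two parallel edges are regarded as a cycle. The optimistic covering
consists of the vertices, and the pessimistic covering consists of the unions of two adjacent vertices.

Let $\sigma = (A,B) \in D(\cC)$. A vertex is \emph{positive} if it is included in $A$, \emph{negative} if
it is included in $B$, and \emph{neutral} otherwise. Positive and negative vertices are called
\emph{signed}. For both coverings, $A$ is the union of the positive vertices and $B$ is the union of the
negative ones. So $\sigma$ is determined by the signs. The connected components of the subgraph induced
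by the neutral vertices are the \emph{cells} of $\sigma$, and $c(\sigma)$ is their number. An edge with
exactly one end in a cell is a \emph{boundary edge} of that cell. Boundary edges belong to $A \cup B$,
and the edges inside the cells are precisely the elements of $(A \cup B)^c$.

In the pessimistic case, we also have:
\begin{equation} \label{Eq:Neighbour} \tag{S}
\text{Every signed vertex has a neighbour of the same sign.}
\end{equation}
Indeed, let $v \subseteq A$ and $x \in v$. There are adjacent positive vertices $u$ and $u'$ with
$x \in u$. Either $u = v$ or $u$ is a neighbour of $v$, and in both cases $v$ has a positive neighbour.
Negative vertices are treated in the same way.

We identify $X \subseteq U$ with the orientation of $G$ in which the edges in $X$ point from the $P$-side
to the $Q$-side and the other edges point back. A vertex is a source or a sink exactly when it is
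included in $X$ or in $X^c$. In the optimistic case, the signed vertices of $r(X)$ are therefore the
sources and the sinks. In the pessimistic case they are, by \eqref{Eq:Neighbour}, those sources and sinks
which are adjacent to a source or a sink. Note that all $X$ with $A \subseteq X \subseteq B^c$ give the
same directions to the edges in $A \cup B$. We regard these directions as given by $\sigma$.

\begin{definition}
A cell $K$ of $\sigma$ is \emph{critical} if $K$ is a tree, all its vertices have degree at least two in
$G$, and its boundary edges either all enter $K$ or all leave $K$.
\end{definition}

A critical cell cannot consist of one vertex, since that vertex would be signed. So the tree $K$ has at
least two leaves, and each of them has a signed neighbour. The orientation argument in the next proof is
an elementary instance of orienting a graph under degree constraints; for the general theory, see
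\cite{FraGya78}.

\begin{lemma} \label{Lem:Repair}
Let $\sigma = (A,B) \in D(\cC)$, and choose a leaf $v_K$ of each critical cell $K$. There is a set $X$
with $A \subseteq X \subseteq B^c$ such that the signed vertices of $r(X)$ are the signed vertices of
$\sigma$, with the same signs, and the vertices $v_K$. The vertex $v_K$ is a sink if the boundary edges
of $K$ enter $K$, and a source if they leave $K$.
\end{lemma}

\begin{proof}
We have to orient the edges inside the cells. In each cell $K$ we first select a nonempty set $S$ of
vertices, using the first of the following cases that applies.
\begin{enumerate}[(i)]
\item If $K$ is critical, let $S = \{v_K\}$.
\item If some vertex of $K$ has degree one in $G$, let $S$ consist of one such vertex.
\item If $K$ contains a cycle, orient it cyclically and let $S$ be its vertex set.
\item Otherwise, a boundary edge enters $K$ at a vertex $u$ and another leaves $K$ at a vertex $u'$.
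Orient the path in $K$ from $u$ to $u'$, which may have length zero, and let $S$ be its vertex set.
\end{enumerate}
In cases (iii) and (iv), each vertex of $S$ now has an entering and a leaving edge.

For each vertex $v$ of $K$ outside $S$, let $e(v)$ be the first edge of a shortest path in $K$ from $v$
to $S$. These edges are distinct and not yet oriented. We orient all the other remaining edges of $K$
arbitrarily, and then treat the vertices $v$ in order of decreasing distance from $S$. When $v$ is
treated, $e(v)$ is its only unoriented edge. If $v$ has degree at least two, we orient $e(v)$ so that $v$
is neither a source nor a sink. Otherwise we orient $e(v)$ arbitrarily.

This defines $X$. A neutral vertex of $\sigma$ can be a source or a sink only if it has degree one or is
some $v_K$. Suppose that the boundary edges of a critical cell $K$ enter $K$. The oriented tree $K$ has a
vertex which no edge of $K$ leaves. This vertex is a sink of $G$, so it is $v_K$. Dually, $v_K$ is a
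source if the boundary edges leave $K$.

The signed vertices of $\sigma$ keep their signs in $r(X)$, because $A \subseteq X^\circ$ and
$B \subseteq (X^c)^\circ$. Each $v_K$ is adjacent to one of them, and so it is signed in $r(X)$ for both
coverings. It remains to consider a neutral vertex $v = \{x\}$ of $\sigma$ of degree one. Here
$x \notin A \cup B$, and so $x \notin \Sigma$. This is impossible in the optimistic case. In the
pessimistic case it means that the other end of $x$ is neutral and has degree at least two. That end lies
in the cell of $v$, which is not critical, so it is neither a source nor a sink. Hence $v$ is neutral in
$r(X)$.
\end{proof}

For every $\sigma \in D(\cC)$, let us fix two leaves in each critical cell. If $\sigma$ has $t$ critical
cells, the choices between these leaves give $2^t$ different elements $\rho \in R(\cC)$ by
Lemma~\ref{Lem:Repair}. We set $p(\sigma,\rho) = 2^{-t}$ for these $\rho$, and $p(\sigma,\rho) = 0$ for
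all others. If we define $L(\rho) = \sum_\sigma p(\sigma,\rho)$, then
\begin{equation} \label{Eq:Load}
|D(\cC)| = \sum_{\rho \in R(\cC)} L(\rho).
\end{equation}
Let $\nu$ denote the number of vertices of degree at least two in $G$.

\begin{lemma} \label{Lem:Load}
The following hold for every $\rho \in R(\cC)$:
\begin{enumerate}[\rm (a)]
\item if $p(\sigma,\rho) > 0$, then $c(\sigma) = c(\rho)$;
\item $L(\rho) \leq 2^{c(\rho)}$;
\item $L(\rho) \leq 2^{\nu/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cells of $\rho$ are the noncritical cells of $\sigma$ and the nonempty trees $K - v_K$.

(b) Call $v$ a \emph{candidate} for a cell $H$ of $\rho$ if, for some $\sigma$ with
$p(\sigma,\rho) > 0$ and some critical cell $K$ of $\sigma$, we have $v = v_K$ and $H = K - v_K$. If a
candidate $v$ is a sink, then the edge between $H$ and $v$ is the only boundary edge leaving $H$. If it
is a source, this is the only boundary edge entering $H$. So the number $a(H)$ of candidates for $H$ is at
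most two.

Each $\sigma$ with $p(\sigma,\rho) > 0$ is obtained from $\rho$ by making at most one candidate for each
cell neutral. If $t$ candidates are used, then $p(\sigma,\rho) = 2^{-t}$. Hence
\begin{equation} \label{Eq:Product}
L(\rho) \leq \prod_H \Big( 1 + \frac{a(H)}{2} \Big) \leq 2^{c(\rho)}.
\end{equation}

(c) A candidate has only one neutral neighbour in $\rho$, so it is a candidate for only one cell. If
$a(H) \geq 1$, then $H$ and its candidates together contain at least $1 + a(H)$ vertices, all of degree
at least two. The sum of $1 + a(H)$ over these cells is therefore at most $\nu$. Since
$1 + a/2 \leq 2^{(1+a)/3}$ for $a = 1$ and $a = 2$, the claim follows from \eqref{Eq:Product}.
\end{proof}

\begin{lemma} \label{Lem:Cells}
If $\cC$ is the pessimistic covering of $P$ and $Q$, then
\[ \sum_{\sigma \in D(\cC)} 2^{c(\sigma)} \leq |\cO(\cC)|^2 . \]
\end{lemma}

\begin{proof}
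Let $\sigma = (A,B)$, and let $V^+$ and $V^-$ be its sets of positive and negative vertices. Select any
set of cells of $\sigma$, and let $W$ be the set of vertices in the selected cells. We define
\[ A' = A \cup \bigcup W \qquad \text{and} \qquad B' = B \cup \bigcup W . \]
It is enough to show that $A',B' \in \cO(\cC)$ and that $(A',B')$ determines $\sigma$ and $W$.

If a cell consists of a single vertex, then this vertex has both a positive and a negative neighbour,
since otherwise it would be signed. Together with \eqref{Eq:Neighbour}, this shows that every vertex in
$V^+ \cup W$ has a neighbour in $V^+ \cup W$. Thus $A' \in \cO(\cC)$, and similarly $B' \in \cO(\cC)$.

By \eqref{Eq:Neighbour}, a negative vertex has an edge with two negative ends, and this edge is not in
$A'$. A neutral vertex outside $W$ has an edge outside $A$. No end of this edge is in $W$, because $W$
consists of whole cells, so the edge is not in $A'$. The vertices included in $A'$ are therefore exactly
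those in $V^+ \cup W$. Likewise, the vertices included in $B'$ are those in $V^- \cup W$. These two sets
determine $W$, $V^+$ and $V^-$.
\end{proof}

\begin{theorem} \label{Thm:Two}
Let $P$ and $Q$ be equivalences on a finite set. Then
\[
|\IRS(P+Q)| \leq |\RS(P+Q)|^{1.43} \qquad \text{and} \qquad
|\DM(\RS(P \cup Q))| \leq |\RS(P \cup Q)|^{3/2}.
\]
\end{theorem}

\begin{proof}
We write $N = |R(\cC)|$. Let $\cC$ first be the optimistic covering. One of $P$ and $Q$ has at least
$\nu/2$ classes with two or more elements. A set $X$ can include, avoid or split each of these classes
independently, and $r(X)$ shows which of the three happens. So $N \geq 3^{\nu/2}$. By \eqref{Eq:Load} and
Lemma~\ref{Lem:Load}(c),
\[ |D(\cC)| \leq N \cdot 2^{\nu/3} \leq N^{1 + \frac{2}{3}\log_3 2} \leq N^{1.43}. \]

Let $\cC$ now be the pessimistic covering. Lemma~\ref{Lem:Load}(a),(b), Lemma~\ref{Lem:Cells} and
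\eqref{Eq:OpenRough} give
\[
\sum_\rho L(\rho)^2 \leq \sum_\rho \sum_\sigma p(\sigma,\rho) \, 2^{c(\rho)}
= \sum_\sigma 2^{c(\sigma)} \leq N^2 .
\]
By \eqref{Eq:Load} and the Cauchy--Schwarz inequality,
$|D(\cC)|^2 \leq N \sum_\rho L(\rho)^2 \leq N^3$.
\end{proof}

Repeating an equivalence does not change the rough sets. Hence Theorems \ref{Thm:Upper}, \ref{Thm:Three}
and \ref{Thm:Two} have the following consequence.

\begin{corollary}
Let $k \geq 1$. The following are equivalent:
\begin{enumerate}[\rm (a)]
\item there are constants $\kappa$ and $\alpha < \log_2 3$ such that
$|\DM(\RS)| \leq \kappa |\RS|^\alpha$ whenever $\RS$ is the ordered set of pessimistic rough sets of $k$
equivalences on a finite set;
\item $k \leq 2$.
\end{enumerate}
\end{corollary}

\section{The largest size of $\IRS(P+Q)$} \label{Sec:Largest}

We now compare the completion with the number $n = |U|$ of objects. There are at most $2^n$ rough sets
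and at most $3^n$ elements in the completion. The examples of Proposition~\ref{Prop:Many} show that
$3^n$ is asymptotically attained with many equivalences. Here we find the exact growth rate for the
optimistic rough sets of two equivalences.

We keep the graph $G$ of Section~\ref{Sec:Two}, which has $n$ edges. A labelling of its vertices by $+$,
$-$ and $0$ is called \emph{admissible} if:
\begin{enumerate}[({L}1)]
\item no vertex labelled $+$ is adjacent to a vertex labelled $-$;
\item the neighbours of a vertex labelled $0$ are not all labelled $+$ and not all labelled $-$;
\item no vertex of degree one is labelled $0$.
\end{enumerate}
Let $\lambda(G)$ be the number of admissible labellings.

\begin{lemma} \label{Lem:Labellings}
$|\IRS(P+Q)| = \lambda(G)$.
\end{lemma}

\begin{proof}
Let $\cC$ be the optimistic covering. The positive, negative and neutral vertices of an element of
$D(\cC)$ give an admissible labelling, which determines that element. Conversely, given an admissible
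labelling, let $A$ and $B$ be the unions of the vertices labelled $+$ and $-$, respectively. Then
$(A,B) \in D(\cC)$ by (L1) and (L3). If a vertex not labelled $+$ were included in $A$, all its neighbours
would be labelled $+$, contrary to (L1) or (L2). The same applies to $B$, so $(A,B)$ gives back the
labelling.
\end{proof}

We first count labellings of paths and cycles by the transfer matrix method. For $\ell \geq 1$ and
$a,b \in \{+,-,0\}$, let $F_\ell(a,b)$ be the number of labellings of a path with $\ell$ edges which have
the labels $a$ and $b$ at the ends, satisfy (L1), and satisfy (L2) at the inner vertices. This number does
not change if we exchange $a$ and $b$, or if we exchange the two signs. Let
\[ x_\ell = F_\ell(0,0), \qquad y_\ell = F_\ell(+,0), \qquad z_\ell = F_\ell(+,+) + F_\ell(+,-). \]
We set $\beta = 2.21$. Note that $2\beta^2 + 1 < \beta^3$ and $\beta^6 < 117$.

\begin{lemma} \label{Lem:Paths}
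\begin{enumerate}[\rm (a)]
\item For all $\ell \geq 1$, we have $x_\ell \leq 0.65 \beta^\ell$, $y_\ell \leq 0.455 \beta^\ell$ and
$z_\ell \leq 0.47 \beta^\ell$.
\item For all $\ell \geq 2$ and $a,b \in \{+,-\}$, we have $F_\ell(a,b) \leq 0.34 \beta^\ell$.
\item If $G$ is a cycle of length $6$, then $\lambda(G) = 117$. If $G$ is a cycle of even length
$\ell \neq 6$, then $\lambda(G) \leq \beta^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We read the labels in order, and write $0_+$ or $0_-$ for a label $0$ that comes directly after $+$ or
$-$, respectively. Conditions (L1) and (L2) allow exactly the following steps between the five states:
\[
+ \to +,\, 0_+ \qquad\ - \to -,\, 0_- \qquad\ 0_+ \to -,\, 0 \qquad\ 0_- \to +,\, 0 \qquad\
0 \to +,\, -,\, 0 .
\]
Let $Z$ be the adjacency matrix of this directed graph, acting on functions of the states. Then
$F_\ell(a,b) = (Z^\ell \mathbf{1}_b)(a)$, where $\mathbf{1}_b$ is the indicator function of the states with
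label $b$. A cycle of length $\ell$ has $\operatorname{tr} Z^\ell$ admissible labellings.

The matrix $Z$ commutes with the exchange of the signs. On the functions that are even under this
exchange, in the coordinates $(+,0_+,0)$, and on the odd functions, in the coordinates $(+,0_+)$, it acts
by
\[
\begin{pmatrix} 1 & 1 & 0 \\ 1 & 0 & 1 \\ 2 & 0 & 1 \end{pmatrix}
\qquad \text{and} \qquad
\begin{pmatrix} 1 & 1 \\ -1 & 0 \end{pmatrix},
\]
respectively. The characteristic polynomials of these matrices are $t^3 - 2t^2 - 1$ and $t^2 - t + 1$.

(a) The functions $\mathbf{1}_0$ and $\mathbf{1}_+ + \mathbf{1}_-$ are even, so the three sequences satisfy
\begin{equation} \label{Eq:Recurrence}
f_{\ell+3} = 2f_{\ell+2} + f_\ell .
\end{equation}
Because $2\beta^2 + 1 < \beta^3$, a bound $f_\ell \leq \kappa \beta^\ell$ with $\kappa > 0$ which holds for
three consecutive indices holds for all later ones. It thus suffices to check the initial values
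\[ (x_1,x_2,x_3) = (1,3,7), \qquad (y_1,y_2,y_3) = (1,2,4), \qquad (z_1,z_2,z_3) = (1,2,5) \]
against $\beta = 2.21$, $\beta^2 = 4.8841$ and $\beta^3 > 10.79$.

(b) The function $\mathbf{1}_+ - \mathbf{1}_-$ is odd. So $d_\ell = F_\ell(+,+) - F_\ell(+,-)$ satisfies
$d_{\ell+2} = d_{\ell+1} - d_\ell$, with $d_1 = 1$ and $d_2 = 0$. Hence $|d_\ell| \leq 1$, and for
$\ell \geq 2$,
\[ F_\ell(a,b) \leq \tfrac12 (z_\ell + 1) \leq \tfrac12 (0.47 + \beta^{-2}) \beta^\ell \leq 0.34 \beta^\ell . \]

(c) We have $\operatorname{tr} Z^\ell = q_\ell + 2\cos(\ell\pi/3)$, where $q_\ell$ is the trace of the
$\ell$th power of the first matrix. The sequence $q_\ell$ satisfies \eqref{Eq:Recurrence}, and
\[ (q_0,q_1,\ldots,q_8) = (3,\,2,\,4,\,11,\,24,\,52,\,115,\,254,\,560). \]
For $\ell = 2,4,6$, we get $3 < \beta^2$, $23 < \beta^4$ and $117$ labellings, respectively. Since
$\beta^6 > 116.5$, $\beta^7 > 257$ and $\beta^8 > 569$, the inequality $q_\ell \leq 0.99\beta^\ell$ holds for
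$\ell = 6,7,8$, and hence for all $\ell \geq 6$. For $\ell \geq 8$ we also have $2 \leq 0.01 \beta^\ell$,
which completes the proof.
\end{proof}

\begin{proposition} \label{Prop:Connected}
If $G$ is connected, has $n$ edges and is not a cycle of length $6$, then $\lambda(G) \leq \beta^n$.
\end{proposition}

\begin{proof}
Cycles are covered by Lemma~\ref{Lem:Paths}(c). If $G$ is a path, then
$\lambda(G) = 2z_n \leq \beta^n$. So we may assume that $G$ has a \emph{branch vertex}, that is, a vertex
of degree at least three. The edges of $G$ are then partitioned into \emph{threads}. These are paths,
possibly closed, whose inner vertices have degree two and whose ends do not. Each thread has an end at a
branch vertex.

We assign to each thread a function $w \colon \{+,-,0\} \to [0,1]$ according to
Table~\ref{Table:Weights}. In each of the three cases,
\begin{equation} \label{Eq:Cubes}
w(0)^3 + w(+)^3 + w(-)^3 < 1 .
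\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Thread & $w(0)$ & $w(+) = w(-)$ \\ \hline
one end has degree one & $0.91$ & $0.47$ \\
both ends at branch vertices, one edge & $0.68$ & $0.68$ \\
both ends at branch vertices, at least two edges & $0.81$ & $0.60$
\end{tabular}
\medskip
\caption{\label{Table:Weights} The weights of the threads}
\end{table}

Fix the labels of the branch vertices and disregard (L2) at these vertices. The threads can then be
labelled independently. Consider a thread with $\ell$ edges. If one end has degree one and the other has
the label $a$, there are $2y_\ell$ labellings for $a = 0$ and $z_\ell$ labellings otherwise. By
Lemma~\ref{Lem:Paths}(a), this is at most $w(a)\beta^\ell$. If both ends are at branch vertices and have
the labels $a$ and $b$, the number of labellings is
\[ F_\ell(a,b) \leq w(a) w(b) \beta^\ell . \]
For $\ell = 1$, this holds because $F_1(a,b) \leq 1 \leq 0.68^2 \beta$. For $\ell \geq 2$, it follows from
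Lemma~\ref{Lem:Paths}(a),(b), since $0.65 \leq 0.81^2$, $0.455 \leq 0.81 \cdot 0.6$ and $0.34 \leq 0.6^2$.

For a branch vertex $v$ of degree $d(v)$, let $w_{v,1},\ldots,w_{v,d(v)}$ be the functions of the threads
ending at $v$, a closed thread being listed twice. Summing over the labels of the branch vertices, we
obtain
\[
\lambda(G) \leq \beta^n \prod_v \Big( \sum_{a \in \{+,-,0\}} w_{v,1}(a) \cdots w_{v,d(v)}(a) \Big),
\]
where $v$ runs over the branch vertices. As $d(v) \geq 3$ and all weights are at most $1$, the inequality
of arithmetic and geometric means gives
\[ w_{v,1}(a) \cdots w_{v,d(v)}(a) \leq \tfrac13 \big( w_{v,1}(a)^3 + w_{v,2}(a)^3 + w_{v,3}(a)^3 \big). \]
By \eqref{Eq:Cubes}, every factor of the product over $v$ is thus smaller than $1$.
\end{proof}

\begin{theorem} \label{Thm:Largest}
Let $P$ and $Q$ be equivalences on a set $U$ of $n$ elements. Then
\[ |\IRS(P+Q)| \leq 117^{n/6} . \]
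Equality holds if and only if $U$ can be partitioned into six-element sets $\{u_1,\ldots,u_6\}$ such that
$\{u_1,u_2\}$, $\{u_3,u_4\}$, $\{u_5,u_6\}$ are $P$-classes and $\{u_2,u_3\}$, $\{u_4,u_5\}$,
$\{u_6,u_1\}$ are $Q$-classes.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lem:Labellings}, $|\IRS(P+Q)|$ is the product of the numbers $\lambda(H)$ over the connected
components $H$ of $G$. A cycle of length $6$ contributes $117$ by Lemma~\ref{Lem:Paths}(c). Any other
component with $\ell$ edges contributes at most $\beta^\ell < 117^{\ell/6}$ by
Proposition~\ref{Prop:Connected}. So the inequality holds, and it is an equality exactly when all
components are cycles of length $6$. This is the stated condition.
\end{proof}

Note that $117^{1/6} = 2.211\ldots$ Hence, already for two equivalences, the smallest lattice containing
the optimistic rough sets can be exponentially larger than the power set of $U$.

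\section*{Some concluding remarks}

We have measured the cost of turning the multigranular rough sets on a finite universe into a lattice.
In terms of the number $N$ of rough sets, the completion has at most $N^{\log_2 3}$ elements. For the
pessimistic rough sets of $k$ equivalences, this exponent is best possible exactly when $k \geq 3$. For
optimistic rough sets it is best possible if $k$ is allowed to grow. In terms of the number $n$ of
objects, the largest size of $\IRS(P+Q)$ is $117^{n/6}$ whenever $6$ divides $n$.

We have not determined the best exponents of $N$ for two equivalences. In the optimistic case,
Example~\ref{Exa:Square} and Theorem~\ref{Thm:Two} place the exponent between
$\log 23 / \log 15 = 1.157\ldots$ and $1.43$. We expect the lower value to be the correct one, but we have
no proof of this. In the pessimistic case the exponent is at most $3/2$. We also do not know whether the
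optimistic rough sets of some fixed number of equivalences reach the exponent $\log_2 3$.

\end{document}
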